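# Optimal Empirical Risk Minimization with User-Level Privacy and Many Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of user-level differential privacy in empirical risk minimization when $n\gtrsim d/\varepsilon^2$ users each contribute $m$ i.i.d. samples. For Lipschitz convex losses in dimension $d$, the best known excess empirical risk is $\tilde O(\sqrt d/(n\sqrt m\,\varepsilon))$, the rate of Levy et al. We show that this rate is not optimal. Up to logarithmic factors, the minimax rate is
$$\frac{d}{n^{3/2}\sqrt m\,\varepsilon^2}+\frac{\sqrt d}{nm\,\varepsilon}.$$
The privacy cost thus first decays as $n^{-3/2}$. Once $n\gtrsim dm/\varepsilon^2$, protecting all of a user's samples costs no more than protecting one. We also find the minimax rates under pure privacy, for convex losses and for finite classes, and prove that the known strongly convex rate cannot be improved. The upper bounds are information-theoretic. They hide each user behind a small, random set of discarded samples.

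## 1 Introduction

When a person contributes many training examples, a privacy guarantee should cover all of them together. User-level differential privacy (DP) expresses this requirement. Levy et al. [1] showed that, for several learning tasks with $n$ users and $m$ samples each, its cost is at most of order $1/(n\sqrt m)$.

One of these tasks is empirical risk minimization (ERM). On arbitrary data, extra samples cannot help, since a user may repeat one point. Levy et al. therefore posed ERM on i.i.d. contributions and obtained excess empirical risk $\tilde O(\sqrt d/(n\sqrt m\,\varepsilon))$ for convex losses. Their lower bounds concern population error. Ghazi et al. [2] extended these to ERM under the restriction $n=O(d/\varepsilon^2)$, which leaves out the limit of many users.

In this paper we show that the rate changes at that point. To see why, minimize $-\theta\bar z$ over $\theta\in[-1,1]$, where $\bar z$ averages $nm$ fair signs. A private estimate of $\bar z$ has error $\eta\approx1/(n\sqrt m\,\varepsilon)$. It has the wrong sign only when $|\bar z|\lesssim\eta$, which happens with probability about $\eta\sqrt{nm}$. The expected cost is therefore $\eta^2\sqrt{nm}$, far below $\eta$.

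For a general loss, this argument needs the privacy noise to be small compared with the sampling noise, in every direction and at every parameter. The sampling noise depends on an unknown distribution. Discarding a random fraction of the data produces noise of the right shape, and our main technical step turns this noise into a worst-case privacy guarantee.

### 1.1 Our Contributions and Related Work

The table lists expected excess empirical risks for $n\gtrsim d/\varepsilon^2$, or $n\gtrsim(\log K)/\varepsilon^2$ for a class of size $K$. It omits scale parameters and logarithms of $nm$ and $1/\delta$. The bounds of [1] are given for gradients with sub-Gaussian parameter $\sigma\asymp1/\sqrt d$.

| Problem | Upper bound in [1] | Minimax rate |
|---|---|---|
| Convex, $\delta>0$ | $\frac{\sqrt d}{n\sqrt m\varepsilon}$ | $\frac{d}{n^{3/2}\sqrt m\varepsilon^2}+\frac{\sqrt d}{nm\varepsilon}$ |
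| Convex, $\delta=0$ | $\frac{d^{3/2}}{n\sqrt m\varepsilon}$ | $\frac{d}{n^{3/2}\sqrt m\varepsilon^2}+\frac{d}{nm\varepsilon}$ |
| $K$ hypotheses, $\delta=0$ | $\frac{\log^{3/2}K}{n\sqrt m\varepsilon}$ | $\frac{\log^{3/2}K}{n^{3/2}\sqrt m\varepsilon^2}+\frac{\log K}{nm\varepsilon}$ |
| Smooth, $\mu$-strongly convex, $\delta>0$ | $\frac{d}{\mu n^2m\varepsilon^2}$ | $\frac{d}{\mu n^2m\varepsilon^2}$ |

**Hiding users by discarding samples (Section 3).** We make an algorithm that is stable to changes of a few samples, and has a $b$-bit output, user-level private by discarding a fraction $\tilde O(b/(n\varepsilon^2))$ of the data. The closest result is the transformation of Ghazi et al. [3]. It needs an item-level privacy parameter proportional to $1/\sqrt m$, which is the factor we must avoid. Blanc [4] used subsampling with short outputs for adaptive data analysis. Brown et al. [5] shaped privacy noise to an unknown covariance for mean estimation.

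**Convex ERM (Section 4).** Our upper bounds need neither smoothness nor sub-Gaussian gradients. Our approximate-DP lower bounds hold under both assumptions, so they apply to the class studied in [1]. Later work relaxed the assumptions of [1] and reduced the required number of users, for empirical or population risk [2, 6, 7, 8]. All of these bounds retain a $1/(n\sqrt m)$ term.

**Finite classes under pure DP (Section 5).** We improve the empirical guarantee of [1, Theorem 7] polynomially and prove a matching lower bound.

## 2 Preliminaries

**Notation.** Let $N=nm$. A dataset $S=(z_1,\dots,z_N)$ is divided into $n$ blocks of size $m$, one per user. For $I\subseteq[N]$, $S_I$ is the multiset $\{z_i:i\in I\}$. For index sets of equal size, $\operatorname{dist}(I,I')=|I\setminus I'|$. Norms are Euclidean, and $c,C$ are positive absolute constants that may change between lines.

Throughout, $0<\varepsilon\le1$ and $0\le\delta<1$. Set $\Lambda=\log(eN/\delta)$ if $\delta>0$ and $\Lambda=\log(eN)$ if $\delta=0$. In our results, tildes hide only powers of $\Lambda$.

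**Definition 1.** An algorithm $\mathsf A$ is $(\varepsilon,\delta)$-*user-level DP* if
$$\mathbb P(\mathsf A(S)\in O)\le e^\varepsilon\,\mathbb P(\mathsf A(S')\in O)+\delta$$
for all events $O$ and all $S,S'$ that differ in one user's block. *Item-level* DP requires this only when they differ in one sample. *Pure* DP means $\delta=0$.

Privacy must hold on all datasets. For utility we use the homogeneous setting of [1].

**Assumption 1.** The $N$ samples are i.i.d. from an unknown distribution $P$.

### 2.1 Empirical risk minimization

For a loss $\ell(\theta;z)$ on a parameter set $\Theta$, let $\mathcal L(\theta;S)$ and $\mathcal L(\theta;P)$ be its empirical and population means. We study the expectation, over the data and the algorithm, of
$$\mathcal E(\theta;S)=\mathcal L(\theta;S)-\min_{\theta'\in\Theta}\mathcal L(\theta';S).$$

**Assumption 2.** The set $\Theta\subset\mathbb R^d$ is compact and convex with diameter at most $R$. Each $\ell(\cdot;z)$ is convex and $G$-Lipschitz.

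Fix $\theta_0\in\Theta$. Subtracting $\ell(\theta_0;z)$ does not change $\mathcal E$, so we may take all losses to be bounded.

## 3 Hiding Users by Discarding Samples

Fix a finite set $\Gamma\subseteq\Theta$, let $b=\lceil\log(N|\Gamma|)\rceil$, and fix an integer $1\le h\le N/2$. Write $\gamma=h/N$ for the discarded fraction.

A *sampler* $Q$ assigns to each multiset of $N-h$ samples a distribution on $\Gamma$ whose probabilities are all at least $e^{-b}$. Mixing in the uniform distribution with weight $1/N$ enforces this condition. For a set $T$ of at most $h/m$ users, define
$$p_T(\theta)=\mathbb E_I\,Q(\theta\mid S_I),$$
where $I$ is a uniform set of $N-h$ indices belonging to users outside $T$. Thus $p_T$ does not depend on the data of the users in $T$. Our goal is to imitate $p_\varnothing$ privately.

**Definition 2.** Given $S$, let $Q_r^+(\theta\mid I)$ and $Q_r^-(\theta\mid I)$ be the maximum and minimum of $Q(\theta\mid S_{I'})$ over $\operatorname{dist}(I,I')\le r$. The sampler is *$r$-stable* if, for all $S$ and $I$,
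$$\sum_\theta Q_r^-(\theta\mid I)\ge\frac19,\qquad\sum_\theta\big(Q_r^+(\theta\mid I)-e\,Q(\theta\mid S_I)\big)_+\le\frac1N.$$

Passing from $p_\varnothing$ to $p_T$ forces $m|T|$ samples into the discarded set. The next theorem controls this conditioning. Its radius $2t$ does not depend on the number $M$ of forced samples.

**Theorem 1.** *Let $M,t\ge1$ be integers, and let $f$ map $h$-subsets of $[N]$ into $[e^{-b},1]$. Let $f^+$ and $f^-$ be its maximum and minimum over balls of radius $2t$. Write $\mathbb Ef$ for its average, and $f_W$ for its average over supersets of $W$. Suppose*
$$1\le\lambda\le\frac h{8M},\qquad\frac b\lambda+\frac{40\lambda Mt}h\le\Delta\le t-1.$$
*Then, for a uniform $M$-subset $W$,*
$$\mathbb P\big(f_W<\tfrac12e^{-\Delta}\,\mathbb Ef^-\big)\le e^{-t},\qquad\mathbb E\big[f_W\mathbf 1\{f_W>2e^\Delta\,\mathbb Ef^+\}\big]\le e^{-t}\,\mathbb Ef.$$

**Approximate privacy.** Algorithm 1 combines correlated sampling, used for user-level privacy in [9], with a test of stability under deletions in the style of [10, 2, 3].

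> **Algorithm 1.** Set $L=\lceil C\log N\rceil$, $k=\lceil(L/\varepsilon)\log(L/\delta)\rceil$, $w=2k+1$, $t=\lceil(w+1)\log N\rceil$ and $h=40btwm$. Repeat at most $L$ times:
>
> 1. Draw $(\vartheta_s,y_s)_{s\ge1}$ independently and uniformly from $\Gamma\times[0,1]$.
> 2. For every $T$ with $|T|=w$, let $a_T$ be the first $\vartheta_s$ with $y_s\le p_T(\vartheta_s)$.
> 3. Find a smallest set $T_0$ such that all $a_T$ with $T\supseteq T_0$ agree.
> 4. If $|T_0|\le k$, return their common value with probability $\frac12e^{-\varepsilon|T_0|/L}$.
>
> If no trial returns a value, return $\theta_0$.

**Pure privacy.** Algorithm 2 is the exponential mechanism [11] applied to a Lipschitz version of $\log p_\varnothing$. Lipschitz extensions built from deletions appear in [12].

> **Algorithm 2.** Set $\varepsilon'=\varepsilon/4$, $t_0=\lceil3\log N\rceil$, $w=\lceil b/\varepsilon'\rceil$ and $h=\lceil640bmt_0/\varepsilon'^2\rceil$. For $|T|>w$, take $p_T$ to be uniform on $\Gamma$. Return $\theta$ with probability proportional to
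> $$q(\theta)=\max_{T\subseteq[n]}\ \min_{T'\subseteq[n]}\ p_{T\cup T'}(\theta)\,e^{\varepsilon'(|T'|-|T|)}.$$

The two algorithms use $\gamma=O(b\Lambda^5/(n\varepsilon^2))$ and $\gamma=O(b\Lambda/(n\varepsilon^2))$, respectively.

**Theorem 2.** *Suppose $1\le h\le N/2$. For every sampler, Algorithm 1 is $(\varepsilon,\delta)$-user-level DP and Algorithm 2 is $(\varepsilon,0)$-user-level DP.*

*Suppose also that Assumption 1 holds and $\mathcal E\le\bar B$. Let $Q$ be $2t$-stable in Algorithm 1, or $(\varepsilon'/(4t_0),0)$-item-level DP in Algorithm 2. Then*
$$\mathbb E\,\mathcal E(\mathsf A(S);S)\le C\,\mathbb E_S\,\mathbb E_{\theta\sim p_\varnothing}\mathcal E(\theta;S)+C\bar B/N.$$

Both theorems are proved in Appendix A.

## 4 Convex ERM with User-Level Privacy

We first state the upper and lower bounds.

**Theorem 3 (Upper bound).** *Under Assumptions 1 and 2, if $n\ge Cd\Lambda^6/\varepsilon^2$, there is an $(\varepsilon,\delta)$-user-level DP algorithm with*
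$$\mathbb E\,\mathcal E(\mathsf A(S);S)\le CGR\cdot\begin{cases}\dfrac{d\Lambda^6}{n^{3/2}\sqrt m\,\varepsilon^2}+\dfrac{\sqrt d\,\Lambda^{7/2}}{nm\varepsilon},&\delta>0,\\[3mm]\dfrac{d\Lambda^2}{n^{3/2}\sqrt m\,\varepsilon^2}+\dfrac{d\Lambda^2}{nm\varepsilon},&\delta=0.\end{cases}$$

**Theorem 4 (Lower bound).** *Let $n\ge d/\varepsilon^2$ and $\delta\le1/(32n\sqrt m)$. The following hold for every $(\varepsilon,\delta)$-user-level DP algorithm.*

*(i) For $G$-Lipschitz linear losses on a ball of diameter $R$, some $P$ gives*
$$\mathbb E\,\mathcal E\ge cGR\left(\frac d{n^{3/2}\sqrt m\,\varepsilon^2}+\frac{\sqrt d}{nm\varepsilon}\right).$$

*(ii) If $\delta=0$, for the same losses some $P$ gives $\mathbb E\,\mathcal E\ge cGRd/(nm\varepsilon)$.*

*(iii) For a $G$-Lipschitz, $\mu$-strongly convex quadratic loss on a ball of diameter $G/\mu$, some $P$ gives $\mathbb E\,\mathcal E\ge cG^2d/(\mu n^2m\varepsilon^2)$.*

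*In (i) and (iii), the gradients are $O(G^2/d)$-sub-Gaussian.*

The second term of (i) and part (ii) use only item-level privacy. Up to logarithms, the user-level and item-level minimax rates therefore coincide for $n\gtrsim dm/\varepsilon^2$. Under pure DP they coincide already for $n\gtrsim(d+m)/\varepsilon^2$.

### 4.1 Upper bound: discarding costs a fraction of the generalization gap

Let $I$ be a uniform $(N-h)$-subset and $\theta\sim Q(\cdot\mid S_I)$, so that $\theta\sim p_\varnothing$. Define
$$\mathsf{opt}=\mathbb E\,\mathcal E(\theta;S_I),\qquad\mathsf{gen}=\mathbb E[\mathcal L(\theta;P)-\mathcal L(\theta;S_I)].$$

**Lemma 1.** *Under Assumption 1, $\mathbb E\,\mathcal E(\theta;S)\le\mathsf{opt}+\gamma\,\mathsf{gen}$.*

*Proof.* The discarded samples are independent of $\theta$. Hence
$$\mathbb E\mathcal L(\theta;S)=\mathbb E\mathcal L(\theta;S_I)+\gamma\,\mathsf{gen}=\mathbb E\min\mathcal L(\cdot;S_I)+\mathsf{opt}+\gamma\,\mathsf{gen}.$$
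For fixed $S$, we have $\mathbb E_I\min\mathcal L(\cdot;S_I)\le\min\mathbb E_I\mathcal L(\cdot;S_I)=\min\mathcal L(\cdot;S)$. ∎

Discarding perturbs the objective at each point by about $\sqrt{\gamma/N}$. Lemma 1 and the next lemma show that it costs only $\gamma/\sqrt N$.

**Lemma 2.** *Under Assumptions 1 and 2, every $1$-stable sampler satisfies $\mathsf{gen}\le2\,\mathsf{opt}+CGR/\sqrt N$.*

**Lemma 3.** *Under Assumption 2, let $N\ge3$ and let $\Gamma$ be an $R/N$-net of $\Theta$. For every $r\ge1$, some $r$-stable sampler has $\mathsf{opt}\le CGR\,r\sqrt{d\log N}/N$.*

Appendix B.1 proves these lemmas and deduces Theorem 3.

**Remark.** Concentration of users' gradients, which drives the analysis in [1], cannot by itself give Theorem 3. Give each user $m$ copies of an arbitrary linear loss with gradient norm at most $G/\sqrt m$. These data are concentrated at radius $G/\sqrt m$, yet the item-level lower bound of [13] forces the rate $GR\sqrt d/(n\sqrt m\,\varepsilon)$.

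### 4.2 Lower bound: a good minimizer correlates with each user

*Proof sketch of Theorem 4.* A good minimizer of a linear loss correlates with the sum of the data, and hence with each user's sum. A fingerprinting argument [14] shows that a private output can have this correlation only if it lies at distance about $\sqrt{d/(n\varepsilon^2)}$ from the minimizer for the remaining users. On the ball, that displacement costs its square divided by $\sqrt N$. The other terms for linear losses come from distributions in which most samples are zero. Appendix B.2 gives the full proof.

## 5 Finite Function Classes under Pure DP

Theorem 2 and Lemma 1 do not use convexity, so they also apply to bounded losses.

**Theorem 5.** *Let $\delta=0$, $K\ge3$ and $n\ge C\Lambda^2(\log K)/\varepsilon^2$. Under Assumption 1, the minimax value of $\mathbb E\,\mathcal E$ for the worst class with $|\Theta|=K$ and $|\ell|\le B$ is*
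$$\tilde\Theta\left(B\,\frac{\log^{3/2}K}{n^{3/2}\sqrt m\,\varepsilon^2}+B\,\frac{\log K}{nm\varepsilon}\right).$$

The lower bound discretizes the ball of Theorem 4 and rescales its loss. The proof is in Appendix C.

## Discussion

With many users, the $1/(n\sqrt m)$ dependence in [1] can be improved for convex losses and finite classes, and Theorems 4 and 5 show by how much. The improvement concerns empirical risk. In this regime, population risk is already dominated by sampling error.

Our algorithms take exponential time, and we have not optimized their logarithmic factors. We leave open whether Theorem 3 can be attained efficiently and how it changes for heterogeneous users.

## References

[1] D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, A. T. Suresh. Learning with user-level privacy. NeurIPS 2021. arXiv:2102.11845.

[2] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. On user-level private convex optimization. ICML 2023. arXiv:2305.04912.

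[3] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. NeurIPS 2023. arXiv:2309.12500.

[4] G. Blanc. Subsampling suffices for adaptive data analysis. STOC 2023.

[5] G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS 2021.

[6] H. Esfandiari, V. Mirrokni, S. Narayanan. Tight and robust private mean estimation with few users. arXiv:2110.11876.

[7] H. Asi, D. Liu. User-level differentially private stochastic convex optimization: efficient algorithms with optimal rates. arXiv:2311.03797.

[8] A. Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460.

[9] B. Ghazi, R. Kumar, P. Manurangsi. User-level private learning via correlated sampling. arXiv:2110.11208.

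[10] N. Kohli, P. Laskowski. Differential privacy for black-box statistical analyses. PoPETs 2023.

[11] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[12] R. Cummings, D. Durfee. Individual sensitivity preprocessing for data privacy. SODA 2020.

[13] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.

[14] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[15] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. STOC 2022.

[16] D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS 2024.

[17] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT 2022.

## A Proofs for Section 3

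### A.1 Averages over small subsets

**Lemma 4.** *Let $\phi$ map $M$-subsets of $[N]$ into $[e^{-r},1]$, with $\phi(W)\le e\,\phi(W')$ whenever $\operatorname{dist}(W,W')=1$. Let $\Phi(J)$ be its average over the $M$-subsets of $J$. If $J$ is a uniform $h$-subset and $1\le|\lambda|\le h/(8M)$, then*
$$\mathbb E\big[(\Phi(J)/\Phi([N]))^\lambda\big]\le\exp(20\lambda^2Mr/h).$$

*Proof.* We generate $J$ by deleting uniformly random indices one at a time. Suppose the current set $J$ has size $j>h$. Let $\nu\propto\phi$ be a distribution on its $M$-subsets $W$, and put $x_i=(j/M)\,\nu(i\in W)$ for $i\in J$.

The $x_i$ have mean one. Also, $x_i$ is the average of $\phi$ over subsets containing $i$, divided by $\Phi(J)$. At most one random swap turns a uniform subset into a uniform subset containing $i$, so $0<x_i\le e$. Moreover,
$$\frac{\Phi(J\setminus\{i\})}{\Phi(J)}=\frac{\nu(i\notin W)}{1-M/j}=1+y_i,\qquad y_i=-\frac{M(x_i-1)}{j-M}.$$
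The $y_i$ have mean zero, and $M\le j/8$ gives $|y_i|\le2M/j$.

The next step is the entropic independence of uniform subsets (see [15]). By the variational formula for relative entropy,
$$\frac Mj\sum_ix_i\log x_i=\mathbb E_\nu\sum_{i\in W}\log x_i\le D_{\rm kl}(\nu\,\|\,\mathrm{unif})+\log\mathbb E_{\rm unif}\prod_{i\in W}x_i\le r.$$
Here the divergence is at most $r$, and the last expectation is at most one by Maclaurin's inequality. Since $x\log x-x+1\ge(x-1)^2/(2e)$ on $(0,e]$, the mean of $(x_i-1)^2$ is at most $2er/M$. So the mean of $y_i^2$ is at most $8Mr/j^2$.

We have $|\lambda|\ge1$ and $|\lambda y_i|\le1/4$, so Taylor's theorem gives $(1+y_i)^\lambda\le1+\lambda y_i+\frac52\lambda^2y_i^2$. One deletion therefore multiplies the expected $\lambda$-th power by at most $\exp(20\lambda^2Mr/j^2)$. Finally, $\sum_{j>h}j^{-2}\le1/h$. ∎

### A.2 Proof of Theorem 1

For a nonempty family $\mathcal B$ of $M$-subsets, define
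$$\phi(W)=\exp\big(-\min\{\operatorname{dist}(W,\mathcal B),2t\}\big),\qquad Z=\mathbb E\phi,\qquad g(J)=\Phi(J)/Z.$$
Let $F$ map $h$-subsets into $[e^{-b},1]$, and let $\mathbb E_F$ denote expectation with weights proportional to $F$. Lemma 4 gives $\mathbb E_Fg^{\pm\lambda}\le e^b\,\mathbb Eg^{\pm\lambda}\le e^{\lambda\Delta}$. By the power mean inequality, $e^{-\Delta}\le\mathbb E_Fg\le e^\Delta$. Averaging over pairs $W\subseteq J$ shows that $\mathbb E[\phi(W)F_W]=Z\,\mathbb E[Fg]$. Hence
$$e^{-\Delta}Z\,\mathbb EF\le\mathbb E[\phi(W)F_W]\le e^\Delta Z\,\mathbb EF.\tag{1}$$

If $\operatorname{dist}(W,W')\le2t$, at most $2t$ transpositions map $W$ to $W'$. They map the supersets of $W$ bijectively to those of $W'$, moving each by at most $2t$. Thus
$$(f^-)_W\le f_{W'}\le(f^+)_W.\tag{2}$$

We apply these facts to the two exceptional families. If either is empty, the corresponding claim is trivial.

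**First claim.** Take $\mathcal B=\{W:f_W<a\}$ with $a=\frac12e^{-\Delta}\mathbb Ef^-$. Within distance $2t$ of $\mathcal B$, (2) gives $(f^-)_W<a$. Elsewhere $\phi=e^{-2t}$. So (1) with $F=f^-$ yields
$$2aZ\le aZ+e^{-2t}\,\mathbb Ef^-.$$
Therefore $\mathbb P(\mathcal B)\le Z\le2e^{\Delta-2t}\le e^{-t}$.

**Second claim.** Take $\mathcal B=\{W:f_W>a\}$ with $a=2e^\Delta\mathbb Ef^+$. By (2) and (1),
$$a(Z-e^{-2t})\le\mathbb E[\phi(W)(f^+)_W]\le aZ/2.$$
Hence $Z\le2e^{-2t}$. Since $\mathbf 1_{\mathcal B}\le\phi$, (1) with $F=f$ gives $\mathbb E[f_W\mathbf 1_{\mathcal B}]\le e^\Delta Z\,\mathbb Ef\le e^{-t}\,\mathbb Ef$. ∎

### A.3 Proof of Theorem 2

Let $S$ and $S'$ differ in user $u$.

**Privacy of Algorithm 1.** Fix the sequence drawn in one trial. Call $T_0$ a *witness* if $|T_0|\le w$ and all $a_T$ with $T\supseteq T_0$ agree. Every set of size $w$ is a witness. If $T_0$ is a smaller witness for $S$, then $T_0\cup\{u\}$ is a witness for $S'$. So the minimum witness sizes for $S$ and $S'$ differ by at most one.

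Suppose both sizes are at most $k$. Some $T$ of size $2k+1$ contains both witnesses and $u$, so the two candidate outputs are equal. The release probabilities are at most $1/2$ and within a factor $e^{\varepsilon/L}$ of each other. Their complements are then also within this factor.

Otherwise both sizes are at least $k$, and both release probabilities are at most $\delta/L$. Each trial is thus $(\varepsilon/L,\delta/L)$-DP, and basic composition finishes the argument.

**Privacy of Algorithm 2.** Define $q^{(u)}$ like $q$, with $p_{T\cup T'\cup\{u\}}$ in place of $p_{T\cup T'}$. It is the same for $S$ and $S'$. Adding $u$ to the maximizing set gives $q\ge e^{-\varepsilon'}q^{(u)}$. Adding $u$ to the minimizing set gives $q\le e^{\varepsilon'}q^{(u)}$. Thus $q$ changes by a factor of at most $e^{2\varepsilon'}$, and the output probabilities by at most $e^{4\varepsilon'}=e^\varepsilon$.

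**Setup for utility.** A uniformly random permutation of the samples preserves their law. Condition on the samples before this permutation. Each fixed set $T$ of users then holds a uniform $m|T|$-subset $W$ of them. For each $\theta$ we apply Theorem 1 to
$$f(J)=Q(\theta\mid S_{[N]\setminus J}),$$
for which $\mathbb Ef=p_\varnothing(\theta)$ and $f_W=p_T(\theta)$. Write $p^\pm(\theta)=\mathbb Ef^\pm$. Neither $p_\varnothing$ nor $p^\pm$ depends on the permutation.

**Utility of Algorithm 1.** Take $M=wm$, $\lambda=b$ and $\Delta=2$, and note that $n^we^{-t}\le1/N$. Let $\underline p$ and $\overline p$ be the pointwise minimum and maximum of $p_T$ over $|T|=w$. Stability gives $\sum p^-\ge1/9$ and $\sum(p^+-e\,p_\varnothing)_+\le1/N$.

By the first claim of Theorem 1 and a union bound over $T$, each $\theta$ satisfies $\underline p(\theta)<p^-(\theta)/(2e^2)$ with probability at most $1/N$. By Markov's inequality, these $\theta$ carry at most half the mass of $p^-$, except with probability $2/N$.

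Summing the second claim over $T$ and $\theta$ gives a function $\xi\ge0$ with
$$\overline p\le2e^3p_\varnothing+\xi,\qquad\mathbb E\sum_\theta\xi(\theta)\le\frac{2e^2+1}N.$$
So, outside an event of probability $C/N$, we have $\sum\underline p\ge c$ and $\sum\overline p\le C$. Fix a dataset with these two properties.

In one trial, all $a_T$ agree with probability at least $\sum\underline p/\sum\overline p$. A trial therefore returns a value with probability at least an absolute constant. The expected number of trials is $O(1)$, and all $L$ trials fail with probability at most $1/N$.

Every $a_T$ is determined by the first time $s$ with $y_s\le\underline p(\vartheta_s)$. This time has mean $|\Gamma|/\sum\underline p$. Hence, in one trial, some $a_T$ equals $\theta$ with probability at most $\overline p(\theta)/\sum\underline p$. The trials thus return $\theta$ with total probability at most $C(p_\varnothing(\theta)+\xi(\theta))$. Since $0\le\mathcal E\le\bar B$, the claim follows.

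**Utility of Algorithm 2.** Choosing $T=\varnothing$ or $T'=\varnothing$ in the definition of $q$ gives
$$\min_Tp_T\,e^{\varepsilon'|T|}\le q\le\max_Tp_T\,e^{-\varepsilon'|T|}.$$
If $|T|>w$, then $p_Te^{-\varepsilon'|T|}\le p_\varnothing\le p_Te^{\varepsilon'|T|}$, because all these probabilities lie in $[e^{-b},1]$.

For $|T|=j\in[1,w]$, apply Theorem 1 with
$$M=jm,\qquad t=jt_0,\qquad\lambda=\frac{4b}{\varepsilon'j},\qquad\Delta=\frac{\varepsilon'j}2.$$
The choices of $h$ and $w$ ensure its hypotheses. By group privacy, $p^\pm$ are within a factor $e^{\varepsilon'j/2}$ of $p_\varnothing$. Also $\sum_{j\ge1}n^je^{-jt_0}\le1/N$.

The first claim now shows that each $\theta$ has $q(\theta)\ge p_\varnothing(\theta)/2$, except with probability $1/N$. Hence $\sum q\ge1/4$, except with probability $2/N$. The second claim gives $q\le2p_\varnothing+\xi$ with $\xi\ge0$ and $\mathbb E\sum\xi\le1/N$. The result follows as before. ∎

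## B Proofs for Section 4

### B.1 Proof of Theorem 3

*Proof of Lemma 2.* We use the decomposition of Carmon, Livni and Yehudayoff [16]. Let $\theta^*$ minimize $\mathcal L(\cdot;P)$. Extend each loss to a $G$-Lipschitz convex function on $\mathbb R^d$. Subdifferentiation commutes with expectation, so there are subgradients $g(z)$ at $\theta^*$ whose mean $\bar g$ satisfies $\langle\bar g,\theta-\theta^*\rangle\ge0$ on $\Theta$. Define
$$D(\theta;z)=\ell(\theta;z)-\ell(\theta^*;z)-\langle g(z),\theta-\theta^*\rangle\in[0,2GR].$$
Write $D(\theta;S_I)$ and $D(\theta;P)$ for its means, and let $\hat g$ be the mean of $g$ on $S_I$. Then $\mathbb E\|\hat g-\bar g\|\le G\sqrt{2/N}$, and
$$D(\theta;S_I)\le\mathcal E(\theta;S_I)+R\|\hat g-\bar g\|,$$
$$\mathsf{gen}\le\mathbb E[D(\theta;P)-D(\theta;S_I)]+R\,\mathbb E\|\hat g-\bar g\|.$$

Take $j\notin I$, and form $I'$ by swapping $j$ into $I$. Apply stability at $I'$ to the nonnegative function $D(\cdot;z_j)$. This gives
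$$\mathbb ED(\theta;P)=\mathbb E\sum_\vartheta Q(\vartheta\mid S_I)D(\vartheta;z_j)\le e\,\mathbb E\sum_\vartheta Q(\vartheta\mid S_{I'})D(\vartheta;z_j)+\frac{2GR}N.$$
By symmetry, the last expectation equals $\mathbb ED(\theta;S_I)$. Combining the three displays proves the lemma. ∎

*Proof of Lemma 3.* We use the regularized exponential mechanism of [17], and two standard facts used there. Let $\pi\propto e^{-V}$ be a distribution on a convex body of dimension at most $d$.

- If $V$ is convex, then $\mathbb E_\pi V\le\min V+d$.
- If $V$ is $\alpha$-strongly convex and $\psi$ is $G$-Lipschitz, then $\pi(|\psi-\mathbb E_\pi\psi|>s)\le2e^{-\alpha s^2/(2G^2)}$.

Set $\alpha=d/R^2$ and $\beta=\sqrt\alpha/(8rG\sqrt{\log N})$. Working in the affine hull of $\Theta$, define
$$\pi_I(\theta)\propto\exp\Big(-\beta\sum_{i\in I}\ell(\theta;z_i)-\frac\alpha2\|\theta-\theta_0\|^2\Big),\qquad\theta\in\Theta.$$
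The sampler draws from $\pi_I$ and rounds to $\Gamma$. With probability $1/N$ it instead returns a uniform point of $\Gamma$. The first fact gives
$$\mathsf{opt}\le\frac{3d}{2\beta(N-h)}+\frac{2GR}N,$$
which is the claimed bound.

For stability, put $U(\theta)=2r\beta\max_{i\in[N]}|\ell(\theta;z_i)-\mathbb E_{\pi_I}\ell(\cdot;z_i)|$. The second fact gives $\pi_I(U>s)\le2N^{1-8s^2}$. Therefore
$$\mathbb E_{\pi_I}(e^U-e)_+=\int_1^\infty e^s\,\pi_I(U>s)\,ds\le N^{-2}.$$
Hence $\mathbb E_{\pi_I}e^U\le3$, and $\mathbb E_{\pi_I}e^{-U}\ge1/3$ by Jensen's inequality.

If $\operatorname{dist}(I,I')\le r$, then $d\pi_{I'}/d\pi_I=e^\psi/\mathbb E_{\pi_I}e^\psi$ for some $\psi$ with mean zero under $\pi_I$ and $|\psi|\le U$. The denominator lies in $[1,3]$. So, simultaneously for all such $I'$,
$$\tfrac13e^{-U}\pi_I\le\pi_{I'}\le e\,\pi_I+(e^U-e)_+\,\pi_I.$$
Rounding and mixing preserve these inequalities and the masses of their terms. This gives Definition 2. ∎

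*Proof of Theorem 3.* Choose an $R/N$-net with $|\Gamma|\le(3N)^d$, so that $b=O(d\Lambda)$. The assumption on $n$ ensures $h\le N/2$. Both samplers below are $1$-stable, so Theorem 2 and Lemmas 1 and 2 give
$$\mathbb E\,\mathcal E\le C\big(\mathsf{opt}+\gamma GR/\sqrt N+GR/N\big).$$

For $\delta>0$, use Algorithm 1 and Lemma 3 with $r=2t=O(\Lambda^3/\varepsilon)$. Then $\gamma=O(d\Lambda^6/(n\varepsilon^2))$ and $\mathsf{opt}=O(GR\sqrt d\,\Lambda^{7/2}/(N\varepsilon))$.

For $\delta=0$, use Algorithm 2 and put $\varepsilon_0=\varepsilon'/(4t_0)$. Sample from $\Gamma$ with weights $\exp(-\varepsilon_0\sum_{i\in I}\ell(\theta;z_i)/(2GR))$, and mix in the uniform distribution as above. This exponential mechanism is $(\varepsilon_0,0)$-item-level DP and has $\mathsf{opt}\le CGRb/(N\varepsilon_0)$. Here $\gamma=O(d\Lambda^2/(n\varepsilon^2))$. ∎

### B.2 Proof of Theorem 4

**Lemma 5.** *Let the samples be i.i.d. bounded vectors of mean zero, and let $\mathsf A$ be $(\varepsilon,\delta)$-user-level DP with values in the unit ball. Let $x$ be the sum of a fixed set of one user's samples. Let $v$ depend only on the remaining samples, with $\|v\|\le1$. If $\mathsf A'$ is the output after the samples in $x$ are redrawn, then*
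$$\mathbb E\langle\mathsf A,x\rangle\le2\varepsilon\,\mathbb E|\langle\mathsf A'-v,x\rangle|+4\delta\,\mathbb E\|x\|.$$

*Proof.* Condition on both datasets. Apply privacy to the positive and negative parts of $\theta\mapsto\langle\theta-v,x\rangle$, which are bounded by $2\|x\|$. Taking expectations gives
$$\mathbb E\langle\mathsf A-v,x\rangle\le\mathbb E\langle\mathsf A'-v,x\rangle+(e^\varepsilon-1)\,\mathbb E|\langle\mathsf A'-v,x\rangle|+4\delta\,\mathbb E\|x\|.$$
Finally, $x$ has mean zero and is independent of $(\mathsf A',v)$. ∎

**The instances.** For parts (i) and (ii), rescale so that $\Theta$ is the unit ball and $\ell(\theta;z)=-\langle\theta,z\rangle$ with $\|z\|\le1$. Put
$$X=\sum_iz_i,\qquad\mathsf{gap}=N\,\mathbb E\,\mathcal E=\mathbb E\big[\|X\|-\langle\mathsf A,X\rangle\big],\qquad\rho=\frac d{n\varepsilon^2}\le1.$$
Under $P_p$, a sample is zero with probability $1-p$ and otherwise uniform on $\{\pm d^{-1/2}\}^d$. Then $\mathbb E\|X\|^2=pN$ and $\mathbb E\|X\|^4\le3(pN)^2+pN$. By Hölder's inequality, $\mathbb E\|X\|\ge\sqrt{pN}/2$ when $pN\ge1$.

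Randomly permuting the users preserves privacy and risk, so we may assume $\mathsf A$ is symmetric in them. Let $x$ be the first user's sum and $Y=X-x$. Under $P_1$, the covariance of $x$ is $(m/d)I_d$, and Lemma 5 gives
$$\tfrac1n\mathbb E\langle\mathsf A,X\rangle\le2\varepsilon\sqrt{m/d}\;\mathbb E\|\mathsf A-v\|+4\delta\sqrt m.\tag{3}$$

We also need a small-ball bound. Under $P_1$, for $n\ge2$ and $s\ge1$,
$$\mathbb P(\|Y\|\le s)\le(Cs/\sqrt N)^{\min\{d,2\}},\tag{4}$$
and the same holds for $X$. For $d=1$, this follows from the bound $C/\sqrt N$ on each binomial probability. For $d\ge2$, form $\lfloor d/2\rfloor$ disjoint pairs of coordinates of $\sqrt d\,Y$. If $\|Y\|\le s$, at least two thirds of the pairs lie in $[-3s,3s]^2$. Each pair does so with probability at most $Cs^2/N$, and Markov's inequality gives (4).

We first prove (i) when $d/\varepsilon^2\ge C_1$, for a large absolute constant $C_1$.

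**The first term of (i).** Use $P_1$. We show that $\mathsf{gap}\ge c\rho\sqrt N$, so we may assume $\mathsf{gap}\le\sqrt N/4$. Then $\mathbb E\langle\mathsf A,X\rangle\ge\sqrt N/4$. Let $v=Y/\|Y\|$, or any unit vector if $Y=0$. By (3) and the bound on $\delta$,
$$\mathbb E\|\mathsf A-v\|\ge\sqrt\rho/16.\tag{5}$$
Define $H=\mathbb E[\|Y\|(1-\langle\mathsf A,v\rangle)]$. We have $\mathbb E\|Y\|\le\mathbb E\|X\|\le\sqrt N$ and $\mathbb E\langle\mathsf A,Y\rangle=(1-1/n)\,\mathbb E\langle\mathsf A,X\rangle$. Therefore
$$H\le\mathsf{gap}+\sqrt N/n.\tag{6}$$
We claim that
$$\mathbb E\|\mathsf A-v\|\le C\big(H/\sqrt N\big)^{1/2}+C/\sqrt N.\tag{7}$$

For $d\ge2$, (4) gives $\mathbb P(\|Y\|<1)\le C/N$ and
$$\mathbb E\big[\|Y\|^{-1}\mathbf 1\{\|Y\|\ge1\}\big]\le\int_1^\infty s^{-2}\,\mathbb P(\|Y\|\le s)\,ds\le C/\sqrt N.$$
Now (7) follows from $\|\mathsf A-v\|^2\le2(1-\langle\mathsf A,v\rangle)$ and Cauchy–Schwarz. For $d=1$, we have $|\mathsf A-v|=1-\mathsf Av$. Thus $\mathbb E|\mathsf A-v|\le Cs/\sqrt N+H/s$ for all $s\ge1$, and we take $s=1+(H\sqrt N)^{1/2}$.

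Combining (5)–(7) gives $\mathsf{gap}\ge\sqrt N(c\rho-2/n)$. Since $n\rho\ge C_1$, this proves the first term.

**The second term of (i).** Use $P_p$ with $pN=d/(256\varepsilon^2)\in[1,n]$. Apply Lemma 5 to each single sample, with $v=0$. Summing gives
$$\mathbb E\langle\mathsf A,X\rangle\le pN\big(2\varepsilon/\sqrt d+4\delta\big)\le\sqrt{pN}/4.$$
Hence $\mathsf{gap}\ge\sqrt{pN}/4=\sqrt d/(64\varepsilon)$.

**Part (i) when $d/\varepsilon^2<C_1$.** It suffices to obtain $\mathsf{gap}\ge c\max\{1,\sqrt{m/n}\}$ with one-dimensional data. By privacy, the output laws on neighboring datasets have common mass at least $(1-\delta)/e\ge1/4$. If one dataset has sum at least $a$ and the other at most $-a$, their two expected gaps therefore total at least $a/2$.

Under $P_{1/N}$, exactly one sample is nonzero with probability at least $1/e$. Negating that sample gives $\mathsf{gap}\ge1/(4e)$. This also settles the case $m<16$.

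For $m\ge16$, use $P_1$ and negate the first user's samples. This preserves the law of the data, so $\mathsf{gap}\ge\frac14\mathbb E(|x|-|Y|)_+$. The independent events $|x|\ge\sqrt m/2$ and $|Y|\le\sqrt m/4$ have probabilities at least $c$ and $c/\sqrt n$. Hence $\mathsf{gap}\ge c\sqrt{m/n}$.

**Part (ii).** This is the usual packing argument [13]. If $d/\varepsilon<128$, the claim follows from (i). Otherwise, draw $\zeta$ uniformly from $\{\pm d^{-1/2}\}^d$. Let each sample equal $\zeta$ with probability $p=d/(16\varepsilon N)$, and zero otherwise.

Condition on the positions of the $j$ nonzero samples. Comparing with the all-zero dataset by group privacy, and applying Hoeffding's lemma, gives
$$\mathbb Ee^{(d/2)\langle\mathsf A,\zeta\rangle}\le e^{j\varepsilon+d/8}.$$
So $\mathbb E\langle\mathsf A,\zeta\rangle\le1/2$ when $j\le2pN$. By Chebyshev's inequality, $pN/2\le j\le2pN$ with probability at least $1/2$. Therefore $\mathsf{gap}\ge pN/8$ for some $\zeta$.

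**Part (iii).** Let $r_0=G/(2\mu)$. Use $P_1$ and the loss $\frac\mu2\|\theta-r_0z\|^2$ on the ball of radius $r_0$. Write the output as $r_0\mathsf A$, and put $\eta^2=\mathbb E\|\mathsf A-X/N\|^2$. Then $\mathbb E\,\mathcal E=G^2\eta^2/(8\mu)$.

If $\eta\ge1/(2\sqrt N)$, we are done because $\rho\le1$. Otherwise $\mathbb E\langle\mathsf A,X\rangle\ge1-\eta\sqrt N\ge1/2$. Then (3) with $v=Y/N$ gives
$$\eta+\frac1{n\sqrt m}\ge\frac{\sqrt d}{8n\sqrt m\,\varepsilon}.$$
This suffices when $\sqrt d/\varepsilon\ge16$. In the remaining case, negating the first user's samples moves $X/N$ by $2\|x\|/N$. The two output laws have common mass at least $1/4$, so $\eta^2\ge m/(4N^2)$, as required.

Finally, Hoeffding's lemma shows that $P_p$ is $1/d$-sub-Gaussian. The one-dimensional instances were used only for $d<C_1$. ∎

## C Proofs for Section 5

**Upper bound.** Take $\Gamma=\Theta$, so $b=O(\Lambda\log K)$. Use Algorithm 2 and the pure sampler of Appendix B.1, with $2B$ in place of $GR$. Then
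$$\mathsf{opt}\le\frac{CB\Lambda\log K}{N\varepsilon},\qquad\gamma\le\frac{C\Lambda^2\log K}{n\varepsilon^2},\qquad\mathsf{gen}\le CB\sqrt{\frac{\log K}N}.$$
The last bound is the maximal inequality for $K$ sub-Gaussian variables. Theorem 2 and Lemma 1 finish the proof.

**Lower bound.** Let $B=1$ and $d=\lfloor\log K/\log(3N^3)\rfloor$. A class with fewer than $K$ elements can be padded with duplicates. If $d<C_1$, then $\log K=O(\Lambda)$, and the one-dimensional case of Theorem 4(i), restricted to $\Theta=\{\pm1\}$, gives the result.

Otherwise, let $\Theta$ be an $N^{-3}$-net of the unit ball in $\mathbb R^d$ with at most $K$ points. Restricting a linear loss to $\Theta$ changes its minimum by at most $N^{-3}$. So Theorem 4(ii) gives the second term. When $m$ is bounded by a constant, this term dominates the first up to a constant. We may therefore assume that $m$ is large.

Use $P_1$ and the loss $-\tau^{-1}\operatorname{clip}_{[-\tau,\tau]}\langle\theta,z\rangle$, where $\tau=16\sqrt{(\log N)/d}$. Let $\theta^\circ$ be the net point nearest to $X/\max\{\|X\|,\sqrt d\}$. We check that clipping rarely affects either $\mathsf A$ or $\theta^\circ$.

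Redrawing $z_i$, and using privacy and Hoeffding's inequality, gives $\mathbb P(|\langle\mathsf A,z_i\rangle|>\tau)\le N^{-5}$. Hoeffding's inequality also gives $|\langle X-z_i,z_i\rangle|\le\frac\tau4\|X-z_i\|$, except with probability $N^{-5}$. On that event,
$$|\langle\theta^\circ,z_i\rangle|\le\tau/2+d^{-1/2}+N^{-3}\le\tau.$$
Comparing $\mathsf A$ with $\theta^\circ$ and using (4), we obtain
$$\tau N\,\mathbb E\,\mathcal E\ge\mathsf{gap}-\sqrt d\;\mathbb P(\|X\|\le\sqrt d)-CN^{-2}\ge\mathsf{gap}-Cd/\sqrt N.$$
Appendix B.2 shows that $\mathsf{gap}\ge cdm/(\varepsilon^2\sqrt N)$ under $P_1$. Since $m$ is large,
$$\mathbb E\,\mathcal E\ge\frac{c\,d^{3/2}}{\sqrt{\log N}\;n^{3/2}\sqrt m\,\varepsilon^2}.$$
As $d\ge c(\log K)/\Lambda$, this proves the first term. ∎
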